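# Metric Graph Reconstruction at the Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a finite metric space and a budget $\beta$, we look for the metric graph with at most $\beta$ independent cycles that is closest to it in the Gromov-Hausdorff distance. The known guarantees, which come from Reeb graphs, lose a factor at least linear in $\beta$. We give a deterministic polynomial-time algorithm with approximation factor $O(\sqrt\beta\log\beta)$. It respects the budget exactly, has no scale parameter, and assumes nothing about the data. We also show that the exponent is optimal. For every $\delta>0$, a factor $\beta^{1/2-\delta}$ is NP-hard, even if the underlying graph is known, its edges are much longer than the noise, and the output may have polynomially more cycles.

**Keywords:** Reconstruction, metric graph, Gromov-Hausdorff distance, hardness of approximation

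## 1. INTRODUCTION

### Motivation

Road networks, fault systems and other branching data are usefully summarized by a graph that reproduces their distances. Aanjaneya, Chazal, Chen, Glisse, Guibas and Morozov [1] formalized this task as *metric graph reconstruction*. Their algorithm recovers the topology of the underlying graph, and its metric up to a multiplicative error. It needs every edge to be long compared with the noise, and it needs a suitable scale parameter.

They point out that real data often violate these hypotheses. As future directions they propose selecting the scale automatically and letting the user trade the size of the graph against its distortion. This paper determines, up to logarithmic factors and under a standard complexity assumption, how well that trade-off can be computed when size is measured by the number of cycles.

### Reconstruction Problem

The input is an arbitrary finite metric space $\mathbb Y$ and an integer $\beta$. The output is a metric graph with at most $\beta$ independent cycles, together with a map from $\mathbb Y$ into it. We compare its additive error with that of the best such graph.

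There are two difficulties. First, features below the noise level cannot be resolved, and neighborhood graphs contain many spurious cycles near them. Second, a small error is made at each junction, and these errors add up along paths. We show that both can be overcome at a total cost of $O(\sqrt\beta\log\beta)$ times the noise. We then show that the second difficulty alone forces a factor of nearly $\sqrt\beta$ on every efficient algorithm.

### Related Work

Lecci *et al.* [12] analyzed the algorithm of [1] statistically. Chazal, Huang and Sun [5] removed the condition on edge lengths by using Reeb graphs. Their error bound is proportional to the noise, the number of cycles, and one plus the number of short edges. Mémoli, Okutan and Wang [14] showed that, for a compact geodesic space with first Betti number at most $\beta$, the Reeb graph is within a factor $O(\beta)$ of the best graph with $\beta$ cycles. These two papers are the closest to ours. We know of no earlier sublinear guarantee and no earlier polynomial inapproximability result for this problem.

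Constant factors are known for fitting trees and outerplanar graphs under related objectives [2, 6]; see also [17]. Fitting edge lengths to prescribed distances is NP-hard in various forms [8]. Nguyen, Scott and Seymour [15] proved that reweighting makes a quasi-isometry additive when the target has bounded path-width. Davies *et al.* [9] showed, by splitting vertices into edges, that this fails in general.

Several of our tools adapt known ideas. Section 5.1 starts from a layering, as in [5, 6]. Lemma 5 uses region growing [13] and is modeled on width-volume inequalities [10, 16]. Lemma 1 combines reweighting along a geodesic [15] with path buying from additive spanners [4]. The lower bound uses lattice paths with directions in convex position, as in [7], vertex splitting as in [9], and an inequality of the kind behind the hardness of $\ell_1$-embeddability [3].

## 2. PRELIMINARIES

Graphs are finite and may have loops and parallel edges. A *metric graph* is a connected graph with positive edge lengths, viewed as a geodesic space. Homology has coefficients in $\mathbb Z/2$, and $b_1$ is the first Betti number. For a graph we call $b_1$ the *number of cycles*. Logarithms are binary, and implicit constants are absolute unless stated otherwise.

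*Definition 1.* An *$\varepsilon$-correspondence* between metric spaces $\mathbb X$ and $\mathbb Y$ is a relation that projects onto both and satisfies $|d_{\mathbb X}(x,x')-d_{\mathbb Y}(y,y')|\le\varepsilon$ for any two related pairs $(x,y),(x',y')$. Related points are *partners*. As in [1], $d_{GH}(\mathbb X,\mathbb Y)$ is the infimum of the $\varepsilon$ for which such a relation exists.

Collapsing $m$ sets of diameter $D$ in a graph can change distances by $mD$. Our first lemma shows that suitable edge lengths reduce the change to $O(D\sqrt m)$.

**LEMMA 1.** *Let $G$ be a connected graph with nonnegative edge lengths, and take $m$ disjoint sets of vertices, each of diameter at most $D$ in $G$. Form $G'$ by identifying each set to one vertex and deleting loops. In polynomial time one can lengthen the edges at the identified vertices so that the distance between any two vertices of $G$ differs from the distance between their images by at most $10D\sqrt m$.*

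PROOF. Call the identified vertices *special*. For vertices $a,b$ of $G'$, let $d_*(a,b)$ be the least distance in $G$ between their preimages. Any other distance between these preimages exceeds it by at most $2D$.

When a simple path of $G'$ passes through a special vertex, its two edges there end at two vertices of $G$. Call their distance the *jump*; it is at most $D$. The *cost* of a path is the sum of its original edge lengths and its jumps. A path from $a$ to $b$ costs at least $d_*(a,b)$.

For each pair $a,b$, project a shortest path realizing $d_*(a,b)$ and erase loops. The resulting simple path $Q_{ab}$ has cost $d_*(a,b)$. Its subpath between vertices $a',b'$ costs at most $d_*(a',b')+2D$, because this cost is the length of a subpath of a shortest path of $G$.

While some $Q_{ab}$ has more than $\sqrt m$ special vertices that lie on no previously chosen path, choose it. This gives paths $P_1,\dots,P_q$ with $q\le\sqrt m$. Afterwards each $Q_{ab}$ has at most $\sqrt m$ uncovered special vertices.

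Add a *toll* $D$ to every edge end at a special vertex $c$, with one exception. If $c$ is interior to the last $P_j$ containing it, the two edge ends of $P_j$ at $c$ each receive half of their jump instead. Any two edge ends at $c$ then have total toll between their jump and $2D$. Hence the new distance from $a$ to $b$ is at least $d_*(a,b)$.

For the upper bound, define $\mathrm{cost}_j$ like the cost, except that at interior special vertices lying on $P_1\cup\dots\cup P_j$ it charges the tolls determined by $P_1,\dots,P_j$ in place of the jump. Start with $R_0=Q_{ab}$. If $R_{j-1}$ misses $P_j$, put $R_j=R_{j-1}$. Otherwise let $a',b'$ be its first and last vertices on $P_j$, and obtain $R_j$ by following $P_j$ between them.

The path $R_j$ is simple. Its new middle part has $\mathrm{cost}_j$ at most $d_*(a',b')+2D$, while the old one had $\mathrm{cost}_{j-1}$ at least $d_*(a',b')$. The charges at $a'$ and $b'$ are at most $2D$ each, and nothing else changes. Thus
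$$\mathrm{cost}_j(R_j)\le \mathrm{cost}_{j-1}(R_{j-1})+6D .$$
All uncovered special vertices of $R_q$ belong to $Q_{ab}$. Adding their tolls and those at the two ends, the new length of $R_q$ is at most $d_*(a,b)+6Dq+2D\sqrt m+2D$. □

## 3. PROBLEM DEFINITION

Let $(\mathbb Y,d)$ be a finite metric space with rational distances and at least two points. A *reconstruction* of $\mathbb Y$ is a metric graph $\hat{\mathbb X}$ with a map $\psi:\mathbb Y\to\hat{\mathbb X}$. Its *error* is the least $E$ such that $\psi$ changes every distance by at most $E$ and every point of $\hat{\mathbb X}$ is within $E$ of $\psi(\mathbb Y)$.

The error is computable in polynomial time. Error $E$ implies $d_{GH}(\hat{\mathbb X},\mathbb Y)\le 3E$, and an $\varepsilon$-correspondence yields a map with error at most $\varepsilon$. Put
$$\mathrm{opt}_\beta(\mathbb Y)=\inf\{d_{GH}(\mathbb X,\mathbb Y):\ \mathbb X\text{ a metric graph},\ b_1(\mathbb X)\le\beta\}.$$
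We seek a reconstruction with at most $\beta$ cycles whose error is a small multiple of $\mathrm{opt}_\beta(\mathbb Y)$. The competing graphs may have arbitrarily short edges, arbitrary degrees and any number of leaves. To simplify the bounds we take $\beta\ge2$.

## 4. OVERVIEW OF ALGORITHM AND GUARANTEES

The basic procedure takes a guess $\varepsilon$ for the noise level. It builds a tree on the data and isolates a *core* of $O(\beta)$ nodes, away from which the tree is accurate. It removes the spurious cycles of the core by collapsing pieces whose squared diameters sum to $O(\varepsilon^2\beta\log\beta)$. Lemma 1 then supplies edge lengths whose error is roughly the square root of that sum.

**Algorithm 1** Reconstruction at scale $\varepsilon$

```
Require: finite metric space Y and ε > 0.
Ensure:  a reconstruction of Y, or "fail" if a step cannot be carried out.

ISOLATING THE CORE
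  Build a tree T from clusters of level sets of the distance to a root.
  Choose a set S of nodes meeting all defects of T; form the core on S.
REMOVING SPURIOUS CYCLES
  Fill the short cycles of the core with triangles.
  While a filled piece is long relative to its area, cut it at a thin place.
  Collapse each piece to a vertex, obtaining a graph H.
CHOOSING THE EDGE LENGTHS
  Find approximate geodesics in the core by repeated bisection.
  Take a separate copy of each; merge the copies into H using Lemma 1.
  Attach the remaining parts of T.
```

**THEOREM 1 (RECONSTRUCTION AT A GIVEN SCALE).** *Algorithm 1 runs in polynomial time. Suppose $\mathbb Y$ has an $\varepsilon$-correspondence with a metric graph having at most $\beta$ cycles. Then the algorithm returns a reconstruction $\hat{\mathbb X}$ with error $O(\varepsilon\sqrt\beta\log\beta)$. Moreover, $b_1(\hat{\mathbb X})\le b_1(\mathbb W)$ for every geodesic space $\mathbb W$ that has an $\varepsilon$-correspondence with $\mathbb Y$.*

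**THEOREM 2 (APPROXIMATION).** *Given any $\mathbb Y$ and $\beta$, a deterministic polynomial-time algorithm finds a reconstruction with at most $\beta$ cycles and error $O(\sqrt\beta\log\beta)\cdot\mathrm{opt}_\beta(\mathbb Y)$.*

**THEOREM 3 (HARDNESS).** *Fix $0<\delta<1/2$ and an integer $c\ge1$. Given $\mathbb Y$, $\varepsilon$ and a graph $G$ with $\beta$ cycles, it is NP-hard to distinguish the following cases.*

*Yes: for some edge lengths, all at least $\beta^c\varepsilon$, the graph $G$ is within Gromov-Hausdorff distance $\varepsilon$ of $\mathbb Y$.*

*No: every metric graph with at most $\beta^c$ cycles is at distance more than $\beta^{1/2-\delta}\varepsilon$ from $\mathbb Y$.*

*Under the Exponential Time Hypothesis, there is an absolute constant $c_0$ such that no polynomial-time algorithm distinguishes the cases even when $\beta^{1/2-\delta}$ is replaced by $\sqrt\beta/(\log\beta)^{c_0}$.*

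Since the error of a reconstruction can be computed, Theorem 3 rules out the corresponding approximation factors. Theorem 1 also improves the linear comparison in [14] between approximations with different numbers of cycles.

**COROLLARY 1.** *If $\mathbb W$ is a compact geodesic space with $b_1(\mathbb W)=k<\infty$, then $\mathrm{opt}_k(\mathbb W)\le O(\sqrt\beta\log\beta)\,\mathrm{opt}_\beta(\mathbb W)$ for every $\beta\ge2$. The factor cannot be $o(\sqrt\beta)$.*

Theorems 1 and 2 and the corollary are proved in Section 5, and Theorem 3 in Section 6.

## 5. ANALYSIS AND PROOFS

Rescale so that $\varepsilon=1$, and fix a $1$-correspondence between $\mathbb Y$ and a metric graph $\mathbb X$ with at most $\beta$ cycles. The algorithm uses neither $\mathbb X$ nor $\beta$. Write $\Delta=\sqrt\beta\log\beta$.

### 5.1 Isolating the core

Fix $o\in\mathbb Y$, let $L=100$, and put
$$\mathbb Y_i=\{y:|d(o,y)-iL|\le2\},\qquad i=0,1,\dots$$
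Join points of $\mathbb Y_i$ at distance at most $20$, and call the components *clusters*. A cluster is *small* if its diameter is at most $55$, and *big* otherwise.

The *nodes of level $i$* consist of one point from each small cluster, together with a maximal subset of the union of the big clusters whose pairwise distances exceed $55$. For $y\in\mathbb Y_i$ in a small cluster, let $\nu(y)$ be the node of that cluster. For other $y\in\mathbb Y_i$, let $\nu(y)$ be a level $i$ node of a big cluster within $55$ of $y$. There is one node of level $0$, the *root*.

A point of $\mathbb X$ at distance $iL$ from a partner of $o$ has all its partners in $\mathbb Y_i$. Following shortest paths of $\mathbb X$ towards a partner of $o$ therefore gives two facts:

- Every point of $\mathbb Y$ is within $L+56$ of a node.
- Every node $u$ of level $i\ge1$ has a point $u^-\in\mathbb Y_{i-1}$ with $d(u,u^-)\le L+4$.

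Choose such a point and define the parent of $u$ to be $p(u)=\nu(u^-)$, so that $d(u,p(u))\le L+59$. Let $T$ be the resulting tree, with all edges of length $L$.

A path in $T$ is *vertical* if it joins a node to an ancestor. The following vertical paths are called *defects*:

- **(D1)** the path from $u$ to $p^{20}(u)$, or to the root if that comes first, whenever some node $v$ with $d(u,v)\le4L$ is more than $10$ edges from $u$ in $T$;
- **(D2)** the path from $u$ to an ancestor $v$, whenever $d(u,v)>d_T(u,v)+2L$.

**LEMMA 2.** *Some set of $O(\beta)$ nodes meets all defects.*

The proof is in Appendix A. Such a set can be found greedily. Among the defects not yet met, take one whose end nearest the root has the largest level, and select that end. The defects taken are pairwise disjoint, so the selection has minimum size.

Add the root and all lowest common ancestors to the selection, obtaining a set $S_1$ of size $O(\beta)$. Form a graph $K$ from $T$ by adding a *chord* between any two nonadjacent nodes of $S_1$ at distance at most $70L$. Since $S_1$ meets the defects (D1) and $4L+40(L+59)\le70L$, we have:

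> (∗) Adjacent nodes of $K$ are at distance at most $70L$. Nodes at distance at most $4L$ are joined in $K$ by at most $41$ edges.

Call a cycle of $K$ *short* if it has at most $10^6$ edges. Let $S$ consist of $S_1$ and all nodes on short cycles. Each added node is an ancestor, at most $10^6$ levels away, of a node of $S_1$. Hence $N=|S|=O(\beta)$, and $S$ is still closed under lowest common ancestors.

A *spine* is a path of $T$ between two nodes of $S$ with no interior node in $S$. The *core* $\Gamma$ has vertex set $S$ and one edge for each spine and each chord. Thus $K$ arises from $\Gamma$ by subdividing edges and attaching trees.

For $u\in S$ put $\partial u=\{u\}$. For any other node, let $\partial u$ consist of the one or two nodes of $S$ adjacent to its component of $T-S$.

**LEMMA 3.** *There is an absolute constant $c_1\ge1$ such that the following hold for all nodes $u,v$.*

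*i) There is a simple path $u=u_0,\dots,u_m=v$ in $K$ with $d(u_i,u_j)+d(u_j,u_k)\le d(u_i,u_k)+c_1$ whenever $i\le j\le k$.*

*ii) Up to an additive $O(1)$, the distance $d(u,v)$ equals the minimum of the numbers*
$$d_T(u,a)+d(a,b)+d_T(b,v),\qquad a\in\partial u,\ b\in\partial v,$$
*and, if $u,v$ lie in one component of $T-S$, of $d_T(u,v)$.*

PROOF. i) Mark points at spacing at most $1$ on a shortest path of $\mathbb X$ between partners of $u$ and $v$. Assign to each mark a node within $L+56$ of one of its partners, using $u$ and $v$ at the ends. Join consecutive nodes using (∗). Each vertex of the resulting walk is within $O(1)$ of a partner of a mark, and these marks occur in order. So the inequality holds along the walk, and it survives the erasure of loops.

ii) Let a vertical path from $x$ to $x'$ have no interior node in $S$. Its interior is not a defect (D2), and its ends lie in the corresponding level sets. Hence
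$$d_T(x,x')-4\le d(x,x')\le d_T(x,x')+O(1).$$
A path of $T$ is a union of at most two vertical paths. By the triangle inequality, each listed number is therefore at least $d(u,v)-O(1)$.

Conversely, take the path from i). If it meets $S$, let $a$ and $b$ be its first and last nodes in $S$. Then $a\in\partial u$ and $b\in\partial v$, and the parts before $a$ and after $b$ form at most four vertical paths. Applying i) at their ends gives
$$d(u,v)\ge d_T(u,a)+d(a,b)+d_T(b,v)-O(1).$$
If the path misses $S$, the same argument gives $d(u,v)\ge d_T(u,v)-O(1)$. □

### 5.2 Removing spurious cycles

The core can have far more than $\beta$ cycles, but short cycles account for all of the surplus.

**LEMMA 4.** *If a geodesic space $\mathbb W$ has a $1$-correspondence with $\mathbb Y$, then the quotient of $H_1(K)$ by the span of the short cycles has dimension at most $b_1(\mathbb W)$.*

PROOF. For $z\in\mathbb W$, choose a node $\mu(z)$ within $L+56$ of a partner of $z$. Singular homology can be computed with simplices of diameter at most $1$. Using (∗), send each such $1$-simplex, with ends $z,z'$, to a path of at most $41$ edges from $\mu(z)$ to $\mu(z')$. Boundaries of $2$-simplices go to sums of short cycles. This defines a linear map from $H_1(\mathbb W)$ to the quotient.

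To see that it is onto, take a cycle of $K$ and join partners of its consecutive nodes by shortest paths in $\mathbb W$. Each has length at most $7001$. The image of this loop differs from the cycle by a sum of closed walks, one for each edge. Each has at most $41\cdot7003+1<10^6$ edges, so it is a sum of short cycles. □

Add edges to $\Gamma$ so that the nodes of each short cycle form a clique of added edges and edges of short cycles. The relevant pairs of nodes can be found by minimum-cost flow. In the resulting graph $\Gamma^+$, call the added edges and the edges of short cycles *inner*, and call all other edges *links*. The ends of an inner edge are at distance $O(1)$.

For any graph with these two kinds of edges, let $\rho$ be the dimension of its first homology modulo the cycles made of at most three inner edges. Modulo inner triangles, each added edge equals an arc of a short cycle, and each short cycle vanishes. Lemma 4 therefore gives
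$$\rho(\Gamma^+)\le b_1(\mathbb W).\tag{1}$$

**LEMMA 5.** *In polynomial time one can find a connected graph $H$ with at most $2N$ vertices and $b_1(H)\le\rho(\Gamma^+)$, and a nonempty bag $B_v\subset S$ for each vertex $v$, such that:*

*i) $\sum_v(\operatorname{diam}B_v)^2=O(N\log(N+1))$.*

*ii) Every link $ss'$ appears as an edge of $H$ between a bag containing $s$ and a bag containing $s'$. Every other edge of $H$ joins intersecting bags.*

*iii) Every inner edge has both ends in one bag. For each $s\in S$, the vertices whose bags contain $s$ induce a nonempty connected subgraph.*

PROOF. We modify $\Gamma^+$ step by step. Each current vertex $x$ carries a set $B(x)\subset S$ that is connected by inner edges of $\Gamma^+$, and has weight $w(x)=|B(x)|$. Initially $B(x)=\{x\}$.

A *piece* is a component of the current graph without its links. Its *area* is $A=\sum w(x)^2$. Let $\delta(x,x')$ be the least total weight of the vertices on an inner path from $x$ to $x'$, ends included. Let $D$ be the maximum of $\delta$ on the piece. Put $\eta=1/(20\log(N+1))$. As long as some piece has $D^2>8A/\eta$, we cut it as follows.

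*Finding a thin place.* Choose $x_0$ with $\max_x\delta(x_0,x)=D$, and put
$$I_x=[\delta(x_0,x)-w(x),\ \delta(x_0,x)].$$
Vertices joined by an inner edge have intersecting intervals, and the intervals cover $[0,D]$. Let $\omega(t)=\sum_{x:\,t\in I_x}w(x)\ge1$ and $F(t)=\int_0^t\omega$, so that $F(D)=A$. If $\omega^2>\eta\min(F,A-F)$ held almost everywhere, we would have
$$D\le\int_0^A\frac{dF}{\sqrt{\eta\min(F,A-F)}}=\sqrt{8A/\eta},$$
which is false. So the reverse inequality holds at some noninteger $t$.

Let $A_-$ and $A_+$ be the areas of the vertices whose intervals lie entirely to the left and to the right of $t$. Since $F(t)\le A_-+\omega(t)^2$ and $A-F(t)\le A_++\omega(t)^2$, we get
$$\omega(t)^2\le2\eta\min(A_-,A_+).\tag{2}$$
A value of $t$ satisfying (2) is found by trying half-integers.

*Cutting.* Consider the vertices $x$ with $t\in I_x$. Contract each of their components under inner edges to one vertex, which carries the union of their sets, and delete inner loops. Split each resulting vertex into two copies with the same set, joined by a new link. One copy receives the old links and the inner edges going left. The other receives the inner edges going right.

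Contracting inner edges and deleting inner loops does not increase $\rho$. Splitting preserves the first homology. It also preserves every inner cycle of length at most three, because no inner edge joins the two sides or joins two contracted vertices. Hence $\rho$ never increases.

*Bounding the area.* The cut creates at least two pieces. Their total areas on the two sides are at most $A_-+\omega(t)^2$ and $A_++\omega(t)^2$. Put $\gamma=8\eta$ and assume $A_-\le A_+$, by symmetry. The mean value theorem and $\eta\le1/20$ give
$$(A_-+A_+)^{1+\gamma}-(A_++2\eta A_-)^{1+\gamma}\ \ge\ (1+\gamma)(1-2\eta)A_-^{1+\gamma}\ \ge\ \big((1+2\eta)A_-\big)^{1+\gamma}.$$
By (2), the sum of $A^{1+\gamma}$ over all pieces does not increase. So the total area is always at most $N^{1+\gamma}\le2N$. In particular there are at most $2N$ pieces, and at most $2N$ cuts.

When no cut remains, contract each piece to a vertex $v$, delete the inner loops, and let $B_v$ be the union of the sets of the piece. This is $H$. It has no inner edges, so $b_1(H)\le\rho(\Gamma^+)$.

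Throughout the process, each surviving original edge has its original ends in the sets of its current ends, and each deleted edge has both ends in one set. The vertices whose sets contain a given $s$ stay connected through new links. This gives ii) and iii). It also shows that any two nodes of $B_v$ are joined by at most $D$ inner edges of $\Gamma^+$. Thus $(\operatorname{diam}B_v)^2=O(D^2)=O(A/\eta)$, and summing over the pieces gives i). □

### 5.3 Choosing the edge lengths

We cannot identify the geodesics of $\mathbb X$ from the data. The following substitutes suffice. Put $k=\lceil\log N\rceil+1$ and $\tau=4c_1k$.

**LEMMA 6.** *For all $s,s'\in S$ one can find in polynomial time a walk $s=s_0,\dots,s_m=s'$ in $\Gamma$ and times $0=t_0\le\dots\le t_m\le d(s,s')+\tau$ such that $d(s_i,s_j)\le t_j-t_i+\tau$ whenever $i\le j$.*

PROOF. Give rank $0$ to pairs that are equal or adjacent in $\Gamma$. Give $(s,s')$ rank at most $r+1$ if there is $x\in S$ such that $(s,x)$ and $(x,s')$ have rank at most $r$ and
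$$d(s,x)+d(x,s')\le d(s,s')+c_1.$$
Ranks are computed by dynamic programming. Lemma 3 i) provides a path of $\Gamma$ with fewer than $N$ edges, and bisecting it repeatedly shows that every pair has rank at most $k$.

Unfolding the definition for a pair of rank $r$ gives a walk with at most $2^r$ edges. Induction on $r$ gives first $d(s,s_i)+d(s_i,s')\le d(s,s')+c_1r$, and then, for $i\le j$,
$$d(s,s_i)+d(s_i,s_j)+d(s_j,s')\le d(s,s')+2c_1r .$$
For the second inequality, use the induction hypothesis if $s_i,s_j$ are in the same half of the walk, and the first inequality on both halves otherwise.

It follows that $d(s_i,s_j)\le d(s,s_j)-d(s,s_i)+\tau/2$. Put $t_i=\max_{l\le i}d(s,s_l)$. Then $d(s,s_i)\le t_i\le d(s,s_i)+\tau/2$, which proves the lemma. □

Choose $p_v\in B_v$ for each vertex $v$ of $H$.

**LEMMA 7.** *In polynomial time one can give the edges of $H$ nonnegative lengths such that each edge is a shortest path between its ends, and $|d_H(v,v')-d(p_v,p_{v'})|=O(\Delta)$ for all vertices $v,v'$.*

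PROOF. Put $\sigma_v=\operatorname{diam}B_v$ and $R_v=\sigma_v+\tau$, so that $R_v=O(\Delta)$.

For each pair $v,v'$, take the walk of Lemma 6 from $p_v$ to $p_{v'}$. By Lemma 5 ii) and iii), it lifts to a walk in $H$ from $v$ to $v'$, with pauses allowed. Each visit of the lifted walk is labeled by an index $i$ such that $s_i$ lies in the visited bag, and the labels are nondecreasing.

Build an auxiliary graph with one *anchor* for each vertex of $H$ and a separate path for each lifted walk. The vertices of this path are the visits. Consecutive visits with labels $i\le j$ are joined by an edge of length $t_j-t_i$. Each visit to $v$ is also joined to the anchor $v$ by a *rung* of length $R_v$.

The distance between anchors $v,v'$ is at most $d(p_v,p_{v'})+\tau+R_v+R_{v'}$. It is at least $d(p_v,p_{v'})$, because the part of any route between two consecutive anchors $u,u'$ has length at least
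$$R_u+|t_j-t_i|+R_{u'}\ \ge\ \sigma_u+d(s_i,s_j)+\sigma_{u'}\ \ge\ d(p_u,p_{u'}).$$

The anchor $v$ and the visits to $v$ form a set of diameter at most $2R_v$. Put this set in class $0$ if $\sigma_v\le\tau$, and in class $j\ge1$ if $2^{j-1}\tau<\sigma_v\le2^j\tau$. Let $m_j$ be the size of class $j$. There are $O(\log\beta)$ classes.

Apply Lemma 1 to one class at a time, with $D_j=2^{j+2}\tau$. Processing a class does not alter the rungs of other classes, so their diameter bounds remain valid. By Cauchy-Schwarz and Lemma 5 i), distances change in total by at most
$$10\sum_jD_j\sqrt{m_j}=O(\tau\sqrt N)+O\Big(\sqrt{\log\beta}\,\sqrt{\textstyle\sum_v\sigma_v^2}\Big)=O(\Delta).$$

We are left with a graph on the vertices of $H$, each of whose edges is parallel to an edge of $H$. Let $d'$ be its distance function, and give each edge $vv'$ of $H$ the length $d'(v,v')$. Then $d_H=d'$. □

PROOF OF THEOREM 1. A spine with interior nodes is a link, so it is an edge of $H$. By Lemma 7 and the estimate for vertical paths in the proof of Lemma 3, its length in $H$ differs from its length in $T$ by $O(\Delta)$. Place its interior nodes on this edge at equal spacing. Place each $s\in S$ at a vertex whose bag contains $s$. Attach the remaining subtrees of $T$ at the corresponding points, with their original lengths.

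This defines $\hat{\mathbb X}$, and defines $\psi$ on the nodes. Send every other point of $\mathbb Y$ to the image of a nearest node. Collapse edges of length zero, which changes no distance and creates no cycle. By Lemma 5 and (1),
$$b_1(\hat{\mathbb X})\le b_1(H)\le b_1(\mathbb W).$$

For nodes $u,v$, the distance between $\psi(u)$ and $\psi(v)$ is given by the minimum in Lemma 3 ii) with two changes. Tree distances are measured with the rescaled spines. The term $d(a,b)$ becomes the distance in $H$ between vertices whose bags contain $a$ and $b$. Each change is $O(\Delta)$, so $\psi$ distorts distances by $O(\Delta)$.

Finally, subdivide $\hat{\mathbb X}$ at the images of the nodes. By Lemmas 5 ii) and 7, every edge then has length $O(\Delta)$, and every vertex $v$ of $H$ is within $O(\Delta)$ of $\psi(p_v)$. So the image of $\psi$ is $O(\Delta)$-dense. All steps take polynomial time, whether or not $\mathbb X$ exists. □

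PROOF OF THEOREM 2. Let $d_0$ be the least positive distance in $\mathbb Y$. Since metric graphs are connected, $d_0/2\le\mathrm{opt}_\beta(\mathbb Y)\le\operatorname{diam}\mathbb Y$. Run Algorithm 1 for all $\varepsilon=2^id_0\le2\operatorname{diam}\mathbb Y$ with $i\ge0$. Among the outputs with at most $\beta$ cycles, return one of least error. One of the values tried lies in $(\mathrm{opt}_\beta,2\,\mathrm{opt}_\beta]$, and Theorem 1 applies to it with $\mathbb W=\mathbb X$. □

The list of outputs does not depend on $\beta$, so one computation serves all budgets.

PROOF OF COROLLARY 1. Take $\varepsilon>\mathrm{opt}_\beta(\mathbb W)$, and apply the construction at scale $3\varepsilon$ to a finite $\varepsilon$-dense subset of $\mathbb W$. Rationality of distances was needed only for the running time.

For the last claim, let $\mathbb W$ be the unit square with the $\ell_1$ metric. Grids give $\mathrm{opt}_\beta(\mathbb W)=O(\beta^{-1/2})$. On the other hand $\mathrm{opt}_0(\mathbb W)>0$, because the corners violate the four-point condition for trees. □

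## 6. HARDNESS

We reduce from 4-colorability of a graph $F$ with $n$ vertices. A small gadget encoding a coloring is repeated at every site of a torus, whose side is proportional to a parameter $M$. Long straight paths cross $M$ gadgets and accumulate their errors. The number of cycles is proportional to $M^2$, which accounts for the square root.

### 6.1 Encoding a coloring

The *items* are the pairs in $V(F)\times\mathbb Z_4$. Two distinct items *conflict* if they have the same vertex, or have adjacent vertices and the same color. A conflict-free set of $n$ items exists exactly when $F$ is 4-colorable. The *variables* are the items and two symbols $\top,\bot$.

An ordered pair $(a,b)$ of variables is *listed* if $a=b$, if one of them is $\top$ or $\bot$, or if they conflict. Put $m(\top,\top)=4$, and $m(a,a)=m(a,\top)=m(\top,a)=1$ for every item $a$. Put $m=0$ on all other listed pairs.

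Given a proper coloring $\chi$ and a *phase* $i\in\mathbb Z_4$, let $x_a(i)=1$ if $a=\top$ or $a=(v,\chi(v)+i)$ for some $v$. Let $x_a(i)=0$ otherwise. Whatever the coloring, listed pairs satisfy
$$\sum_{i\in\mathbb Z_4}\min(x_a(i),x_b(i))=m(a,b).\tag{3}$$

**LEMMA 8.** *Suppose $F$ is not 4-colorable, and let $(u_a)$ be a real random vector with finite support. Then for some listed pair, $\mathbf E(u_a-u_b)_+$ differs from $(m(a,a)-m(a,b))/4$ by $\Omega(n^{-2})$.*

PROOF. Write $\langle a,b\rangle=(u_a-u_b)_+$. Order each conflict arbitrarily, and consider
$$\Phi=\sum_{\text{items }a}\big(\langle a,\bot\rangle-\langle a,\top\rangle\big)-(n-1)\langle\top,\bot\rangle-\sum_{\text{conflicts }(a,b)}\big(\langle a,\bot\rangle+\langle\bot,b\rangle-\langle a,b\rangle\big).$$
Each term of the last sum is nonnegative.

Suppose first that $u$ is a $0/1$ vector. Unless $u_\bot=0$ and $u_\top=1$, the first sum is nonpositive, so $\Phi\le0$. In the remaining case, let $U$ be the set of items of value $1$. Then $\Phi$ equals $|U|-(n-1)$ minus the number of conflicts inside $U$. Deleting one item per conflict leaves at most $n-1$ items, so again $\Phi\le0$.

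Integrating over the threshold vectors $(\mathbf 1[u_a>\theta])_a$ gives $\Phi\le0$ for all real $u$. Substituting $(m(a,a)-m(a,b))/4$ for each $\langle a,b\rangle$ gives $\Phi=1$. The coefficients of $\Phi$ have total absolute value $O(n^2)$, and the lemma follows. □

### 6.2 Building the graph

A *test* is a triple $(a,b,e)$ with $(a,b)$ listed and $e\in\{0,1\}$. Number the tests $0,\dots,\kappa-1$, where $\kappa=O(n^2)$. Put $J=8\kappa$ and $C=100J^2$, and let $M$ be a positive multiple of $4$. The *sites* are the elements of $(\mathbb Z/40CM\mathbb Z)^2$.

A *gate* is an edge of length $1$ whose ends are called its entry and its exit. All edges can be traversed in both directions. Each site contains:

- two *middle gates* $g_0,g_1$;
- a *source gate* $s_a$ and a *sink gate* $t_a$ for each $a$ that is a variable or is in $\{0,1\}$;
- edges of length $1$ from the exit of $s_a$ to the entry of $g_e$, and from the exit of $g_e$ to the entry of $t_a$, whenever $a$ is a variable or $a=e$;
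- a vertex $o$, joined to the entry of $g_0$ by an edge of length $10$.

The *terminals* are the source entries, the sink exits and the vertices $o$.

An edge of *type* $(x,y,l)$ has length $l$ and leads from a site $p$ to the site $p+(x,y)$. We include one copy for every $p$. Let $f(j)=(1,j,C+j^2)$. Third differences of a quadratic vanish, so
$$f(j)+3f(j+4)=3f(j+2)+f(j+6).\tag{4}$$

For the test $(a,b,e)$ numbered $k$, put $j=8k$. Add a *hub gate* $h$ at each site, and the following edges.

| from | to | type |
|---|---|---|
| exit of $t_b$ | entry of $h$ | $(0,0,C/2)$ |
| exit of $t_e$ | entry of $h$ | $3f(j+2)-f(j)+(0,0,C/2)$ |
| exit of $h$ | entry of $s_a$ | $f(j)-(0,0,C/2+6)$ |
| exit of $h$ | entry of $s_e$ | $f(j+6)-(0,0,C/2+6)$ |

The test has four *lines* $\ell$, with the following data.

| source, sink | slope | span | $m(\ell)$ |
|---|---|---|---|
| $s_a,t_b$ | $j$ | $1$ | $m(a,b)$ |
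| $s_a,t_e$ | $j+2$ | $3$ | $(1-e)\,m(a,a)$ |
| $s_e,t_e$ | $j+4$ | $3$ | $0$ |
| $s_e,t_b$ | $j+6$ | $1$ | $e\,m(b,b)$ |

A *step* of a line starts at the entry of its source gate. It traverses that gate, a middle gate joined to both its source and its sink, its sink gate, and the hub gate of its test. It ends at the entry of its source gate at another site. By (4), the types of its edges sum to $\mathrm{span}\cdot f(\mathrm{slope})$. Write $|\ell|$ for the length of a step. Distinct lines have distinct even slopes.

Finally, join the vertices $o$ by *auxiliary edges*. These have type $(0,1,2J+1)$, and type $f(j)$ for each integer $j\in[-J,J]$ that is not the slope of a line.

This completes a connected graph $G$ with integer edge lengths. Its number of cycles $\beta$ satisfies $M^2\le\beta=O(n^{10}M^2)$. Let $\|G\|$ be its total length. A *move* is a simple path between two terminals with no terminal in its interior.

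**LEMMA 9.** *i) Take at most $2M$ consecutive steps of a line. The shortest paths of $G$ between their ends are exactly these steps, with any permitted choices of middle gates.*

*ii) Every shortest path between terminals splits, possibly after reversal, into $O(n^6)$ parts. Each part is a single move, a sequence of auxiliary edges, or a sequence of steps of one line.*

PROOF. Work first in the cover of $G$ whose sites form $\mathbb Z^2$. For an integer $i$ with $-J-1\le i\le J$, put
$$\varphi_i(x,y)=(C-i(i+1))x+(2i+1)y.$$
Let $\pi$ equal $5$ at sink exits and $0$ at other terminals. The *$i$-excess* of a path between terminals is
$$\text{length}-\varphi_i(\text{displacement})-\pi(\text{end})+\pi(\text{start}).$$
It is an integer and is additive along paths. We check that every move has nonnegative excess.

- A move inside a site has positive excess, unless it goes from a source entry to a sink exit with length $5$. In that case the excess is zero.
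- A hub move from a sink exit to a source entry belongs to a line. If the slope is $j$, the excess is $\mathrm{span}\cdot(j-i)(j-i-1)$. The same formula, with span $1$, holds for a forward auxiliary edge of type $f(j)$. The reverse moves have positive excess, since $\varphi_i(1,j)>0$.
- A hub move between two sources has length at least $C-12$ and $|\varphi_i|\le18J$. One between two sinks has length at least $3C$ and $|\varphi_i|\le2C+6J^2$. Both have positive excess.
- A vertical auxiliary edge has excess $2J+1\mp(2i+1)$. This vanishes only upwards for $i=J$ and downwards for $i=-J-1$.

i) Steps of slope $j$ have zero excess for both $i=j-1$ and $i=j$. So they form a shortest path, and any other shortest path with the same ends also has both excesses zero. Its only possible moves are source-to-sink moves of length $5$ and hub moves of slope $j$. Hence it follows the line.

The steps have total length at most $12CM$, and every edge is at least as long as the sup norm of its displacement. All other lifts of the endpoint are therefore farther away, and the statement descends to $G$.

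ii) Lift the path and orient it so that its displacement has $x\ge0$. For each $i$, the steps and auxiliary edges of zero excess have two directions, and the cones they span cover this half-plane. Choose $i$ whose cone contains the displacement.

Using whole numbers of these two vectors, we can match the displacement up to a remainder of size $O(J)$. With $O(1)$ moves inside sites and $O(J)$ further auxiliary edges, we get a walk with the required ends and excess $O(CJ)=O(n^6)$. The shortest path thus has $O(n^6)$ moves of positive excess.

At most one of $i,i+1$ is the slope of a line. So a run of zero-excess moves either consists of auxiliary edges, or alternates between moves inside sites and hub moves of that line. In the second case, all but at most three of its moves form consecutive steps. □

### 6.3 Building the metric

Put $\xi=M+\|G\|+1$ and $\lambda=1000\,\xi\,(\beta^c+\|G\|)$, and let $\lambda G$ be $G$ scaled by $\lambda$. For a variable $a$, call the edges from $s_a$ to $g_0$ and from $g_1$ to $t_a$ the *variable edges* of $a$.

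Obtain $G^+$ from $\lambda G$ by two changes. First, lengthen every variable edge by $1$. Second, join the ends of every four consecutive steps of a line $\ell$ by an *express edge* of length $4\lambda|\ell|+m(\ell)$.

Let $\mathbb Y$ consist of the points that subdivide $\lambda G$ into unit segments, with the metric $d$ of $G^+$. Whenever an edge is lengthened, its points move proportionally. The space $\mathbb Y$ is computable in time polynomial in $n$ and $M$, without knowing a coloring. Its metric differs from that of $\lambda G$ by at most $\|G\|$.

If $u,u'$ are the ends of $r\le2M$ consecutive steps of $\ell$, and $4$ divides $r$, then
$$d(u,u')=r\big(\lambda|\ell|+m(\ell)/4\big).\tag{5}$$
Express edges give the upper bound. For the lower bound, expand the express edges of a shortest path into steps. Since lengths in $G$ are integers and $\lambda>2M$, the result is a shortest path of $G$. By Lemma 9 i) it follows $\ell$. Each ordinary step has length at least $\lambda|\ell|+m(\ell)/4$ in $G^+$, which proves (5).

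**LEMMA 10.** *If $F$ is 4-colorable, then $G$ can be given edge lengths, all at least $\lambda$, such that the resulting metric graph $\mathbb X$ has $d_{GH}(\mathbb X,\mathbb Y)=O(n^6)$.*

PROOF. Start from $\lambda G$. At each site whose first coordinate is $i$ modulo $4$, add $x_a(i)$ to both variable edges of $a$.

Spans are odd, so four consecutive steps of a line meet all four phases. By (3), the best choice of middle gates makes their length exactly that of the express edge. No edge is longer in $\mathbb X$ than in $G^+$. Hence $d_{\mathbb X}\le d$ on $\mathbb Y$.

Conversely, take a shortest path of $\mathbb X$ between points of $\mathbb Y$. Since $\lambda>\|G\|$, its portion between its first and last terminals is a shortest path of $G$. Split this portion as in Lemma 9 ii), and replace steps by express edges four at a time. This does not increase the length.

Apart from auxiliary edges, there remain $O(n^6)$ subpaths with no interior terminal. Each meets $O(1)$ variable edges, because all variable edges of a site are incident to one of two vertices. Thus $d\le d_{\mathbb X}+O(n^6)$ on $\mathbb Y$. Finally, $\mathbb Y$ is $1$-dense in $\mathbb X$. □

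### 6.4 Decoding an arbitrary reconstruction

Let $\mathbb W$ be any metric graph with at most $\beta^c$ cycles that has an $\varepsilon'$-correspondence with $\mathbb Y$, where $\varepsilon'\le M$. This extends to a $\xi$-correspondence between $\mathbb W$ and $\lambda G$. The next lemma shows that distances along lines decompose exactly in $\mathbb W$.

**LEMMA 11.** *For each gate $q$ there is a point $z_q\in\mathbb W$, all of whose partners lie in the middle half of $q$, with the following property. Let $q,q'$ be the source gates at the two ends of $M$ consecutive steps of a line. Then*
$$d_{\mathbb W}(z_q,z_{q'})=\min\sum_i d_{\mathbb W}(z_{q_i},z_{q_{i+1}}),$$
*where $q=q_0,q_1,\dots,q_{4M}=q'$ are the successive gates, and the minimum is over the permitted choices of middle gates.*

PROOF. Let $\gamma$ be a shortest path of $\mathbb W$ whose ends have partners $x,x'$. Sample $\gamma$ at spacing at most $\xi$, join partners of consecutive samples by shortest paths of $\lambda G$, and erase loops. Call the resulting simple path from $x$ to $x'$ a *shadow* of $\gamma$. Each of its points is within $\xi$ of a partner of a sample, and these samples occur in order. In particular, every partner of a point of the shadow is within $2\xi$ of $\gamma$.

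Cut the shadow into at most $\|G\|$ arcs of length at most $\lambda$. Each arc is a shortest path. Comparing its ends with the corresponding samples, we find that the shadow has length at most
$$d_{\lambda G}(x,x')+\xi+3\xi\|G\|<d_{\lambda G}(x,x')+\lambda/10.\tag{6}$$

For a gate $q$, let $\gamma_q$ be a shortest path of $\mathbb W$ from a partner of its entry to a partner of its exit. Consider the point at distance $r\in[\lambda/4,3\lambda/4]$ along $\gamma_q$. Any partner of it is within $r+\xi$ of the entry and within $\lambda-r+2\xi$ of the exit. Every path between the ends of $q$ that avoids $q$ has length at least $2\lambda$. So this partner lies on $q$, at distance $r\pm\xi$ from the entry.

Take $\beta^c+1$ such points with $r\in[\lambda/3,2\lambda/3]$, spaced $100\xi$ apart. One of them lies on no cycle of length at most $50\xi$, since otherwise $\mathbb W$ would have $\beta^c+1$ disjoint cycles. Let $z_q$ be that point.

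We claim that $z_q\in\gamma$ whenever a shadow of a shortest path $\gamma$ contains $q$. Indeed, $\gamma$ then passes within $2\xi$ of the two points of $\gamma_q$ at distance $10\xi$ from $z_q$. If $\gamma$ missed $z_q$, these points would be joined by a path of length at most $28\xi$ avoiding $z_q$. This would put $z_q$ on a cycle of length at most $48\xi$.

Now let $\gamma$ be a shortest path from $z_q$ to $z_{q'}$. Extend its shadow along the line, back to the entry of $q$ and forward to the end of step $M+1$. By (6) and Lemma 9 i), the extended walk is within $\lambda/10$ of being shortest. It cannot reverse direction inside $q$ or $q'$, as that would waste at least $\lambda/2$. So it consists of whole edges, and its length is a multiple of $\lambda$. It is therefore shortest, and it follows the line.

By the claim, $\gamma$ contains the points $z_{q_i}$ for some choice of middle gates. They occur in order, because their distances from $z_q$ increase. Hence $d_{\mathbb W}(z_q,z_{q'})$ equals one of the sums. By the triangle inequality it is at most each of them. □

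PROOF OF THEOREM 3. Write $[q,q']=d_{\mathbb W}(z_q,z_{q'})$, and let $\mathbf E$ denote the average over sites. For a line $\ell$ with source $s$ and sink $t$, put
$$c_\ell(p)=\min_e\big([s,g_e]+[g_e,t]\big)+[t,h]+[h,s'].$$
Here the gates are those of the step starting at the site $p$, the gate $s'$ is the next source gate, and $e$ ranges over the permitted middle gates. Let $\theta(p)$ be the distance from the entry of $s$ at $p$ to a fixed partner of $z_s$ in $\mathbb Y$.

Suppose $M$ steps lead from $p$ to $p'$. The two corresponding partners are at distance
$$M\big(\lambda|\ell|+m(\ell)/4\big)+\theta(p')-\theta(p)\pm4 .$$
The upper bound uses express edges after the fourth step. The lower bound follows from (5) with $r=M+4$ and the triangle inequality. By Lemma 11, this distance is within $\varepsilon'$ of the sum of $c_\ell$ over the $M$ steps. Averaging over $p$ cancels the terms $\theta$, and gives
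$$\mathbf E\,c_\ell=\lambda|\ell|+m(\ell)/4\pm\zeta,\qquad \zeta=(\varepsilon'+4)/M.\tag{7}$$

At each site, define for every variable $a$
$$u_a=[s_a,g_0]-[s_a,g_1],\qquad v_a=[g_1,t_a]-[g_0,t_a].$$
For a test $(a,b,e)$, add (7) for the lines $(s_a,t_e)$ and $(s_e,t_b)$, and subtract it for the other two lines. The averages of the hub terms cancel. The terms $\lambda|\ell|$ cancel by (4). What remains on the left is the average of
$$[s_a,g_e]+[g_e,t_b]-\min_{e'}\big([s_a,g_{e'}]+[g_{e'},t_b]\big).$$
For $e=0$ and $e=1$ respectively, we obtain
$$\mathbf E(u_a-v_b)_+=\frac{m(a,a)-m(a,b)}4\pm4\zeta,\qquad \mathbf E(v_b-u_a)_+=\frac{m(b,b)-m(a,b)}4\pm4\zeta .$$
Taking $a=b$ gives $\mathbf E|u_b-v_b|\le8\zeta$. So for every listed pair, $\mathbf E(u_a-u_b)_+$ is within $12\zeta$ of $(m(a,a)-m(a,b))/4$. If $F$ is not 4-colorable, Lemma 8 now yields $\varepsilon'+4=\Omega(M/n^2)$.

Let $\varepsilon$ be a constant multiple of $n^6$ as in Lemma 10. We may assume that $n$ is large and $M\ge n^9$, so that $\lambda\ge\beta^c\varepsilon$. Colorable graphs give Yes instances. For the others, every metric graph with at most $\beta^c$ cycles is at distance
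$$\Omega(M/n^2)=\Omega\big(\sqrt\beta/n^{13}\big)\,\varepsilon$$
from $\mathbb Y$. Taking $M=4n^{\lceil14/\delta\rceil}$ gives $\beta^\delta\ge n^{28}$, which proves NP-hardness.

For the last statement, take $M=4\cdot2^{\lceil\sqrt n\rceil}$. Then $n\le(\log\beta)^2$, and for fixed $c$ the reduction takes time $2^{O(\sqrt n)}$. The Exponential Time Hypothesis implies that 4-colorability has no $2^{o(n)}$-time algorithm [11]. So $c_0=27$ suffices. □

## 7. CONCLUSION AND FUTURE WORK

Unless P = NP, the best polynomial-time approximation factor for metric graph reconstruction with $\beta$ cycles has exponent exactly $1/2$. The upper bound needs no condition on feature size. The lower bound persists when all features are large and the topology is given, so the obstacle lies in choosing the edge lengths.

A polylogarithmic gap remains. We have not optimized the constants or the running time, and we have not implemented the algorithm. Two further questions seem natural. How far does the additive error drop if a small multiplicative error is also allowed, as in the local noise model of [1]? Is there a similar threshold for stratified spaces of higher dimension?

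## 8. REFERENCES

[1] M. Aanjaneya, F. Chazal, D. Chen, M. Glisse, L. Guibas, and D. Morozov. Metric graph reconstruction from noisy data. In *Proc. 27th Symposium on Computational Geometry*, 2011.

[2] R. Agarwala, V. Bafna, M. Farach, M. Paterson, and M. Thorup. On the approximability of numerical taxonomy (fitting distances by tree metrics). *SIAM J. Comput.*, 28, 1999.

[3] D. Avis and M. Deza. The cut cone, $L^1$ embeddability, complexity, and multicommodity flows. *Networks*, 21, 1991.

[4] S. Baswana, T. Kavitha, K. Mehlhorn, and S. Pettie. Additive spanners and $(\alpha,\beta)$-spanners. *ACM Trans. Algorithms*, 7, 2010.

[5] F. Chazal, R. Huang, and J. Sun. Gromov-Hausdorff approximation of filamentary structures using Reeb-type graphs. *Discrete Comput. Geom.*, 53, 2015. See also arXiv:1305.1172.

[6] V. Chepoi, F. F. Dragan, I. Newman, Y. Rabinovich, and Y. Vaxès. Constant approximation algorithms for embedding graph metrics into trees and outerplanar graphs. *Discrete Comput. Geom.*, 47, 2012.

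[7] D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM J. Discrete Math.*, 20, 2006.

[8] T. Cui and D. S. Hochbaum. Complexity of some inverse shortest path lengths problems. *Networks*, 56, 2010.

[9] J. Davies, M. Hatzel, and R. Hickingbotham. Quasi-isometries between graphs with variable edge lengths. arXiv:2503.07448.

[10] L. Guth. Volumes of balls in Riemannian manifolds and Uryson width. *J. Topol. Anal.*, 9, 2017.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63, 2001.

[12] F. Lecci, A. Rinaldo, and L. Wasserman. Statistical analysis of metric graph reconstruction. *J. Mach. Learn. Res.*, 15, 2014.

[13] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46, 1999.

[14] F. Mémoli, O. B. Okutan, and Q. Wang. Metric graph approximations of geodesic spaces. arXiv:1809.05566.

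[15] T. Nguyen, A. Scott, and P. Seymour. Asymptotic structure. II. Path-width and additive quasi-isometry. arXiv:2509.09031.

[16] P. Papasoglu. Uryson width and volume. *Geom. Funct. Anal.*, 30, 2020.

[17] P. Papasoglu and E. Swenson. Additive quasi-isometries and cacti. arXiv:2609.15917.

## APPENDIX

## A. MEETING ALL DEFECTS

We prove Lemma 2, using the notation of Section 5.1.

*Cutting $\mathbb X$ open.* Fix a partner $\bar y$ of each $y\in\mathbb Y$, and let $h$ be the distance from $\bar o$ in $\mathbb X$. Take a shortest path tree from $\bar o$, and cut each remaining edge at the point where $h$ is largest. This gives a rooted metric tree $(\mathbb X^\circ,d^\circ)$ with depth function $h$, from which $\mathbb X$ is recovered by gluing at most $\beta$ pairs of points. Let $\Lambda$ consist of these points and the root.

Regard each $\bar y$ as a point of $\mathbb X^\circ$. For $y\in\mathbb Y_i$ we have $|h(\bar y)-iL|\le3$. A shortest path of $\mathbb X$ either is a path of $\mathbb X^\circ$, or starts with a tree path to $\Lambda$ and ends with a tree path from $\Lambda$. Distance to $\Lambda$ is the same in both spaces.

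Let $x[t]$ be the ancestor of $x$ at depth $t$. We read this as $x$ if $t>h(x)$, and as the root if $t<0$. Then
$$d^\circ(x,x')\le r\ \text{ and }\ t\le h(x)-r\quad\Longrightarrow\quad x[t]=x'[t].\tag{8}$$

*Big clusters.* For $y\in\mathbb Y_i$ with $i\ge1$, put $b(y)=\bar y[iL-24]$. Call the point $z[iL-24]$ *exceptional* if $z\in\Lambda$ and $|h(z)-iL|\le24$. There are at most $|\Lambda|$ exceptional points over all levels.

Let $y,y'\in\mathbb Y_i$ with $d(y,y')\le20$. Either $d^\circ(\bar y,\bar y')\le21$, or both points are within $21$ of $\Lambda$. By (8), the values $b(y),b(y')$ are equal or are both exceptional.

Points with equal values of $b$ are at distance at most $27+27+1=55$. So $b$ is not constant on a big cluster, and hence all its values there are exceptional. It follows that the big clusters contain at most $|\Lambda|$ nodes in total. Also, for each $y$ in a big cluster, $\bar y$ is within $27+48=75$ of $\Lambda$.

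*The set $S_0$.* Let $S_0$ consist of the nodes of big clusters, together with all $\nu(y)$ such that $y\in\mathbb Y_j$ and
$$d^\circ(\bar y,z[jL])\le8\quad\text{for some }z\in\Lambda\text{ with }|h(z)-jL|\le30L.$$
For fixed $z$ and $j$, these points $y$ are pairwise within $17$, so they lie in one cluster. Thus $|S_0|=O(\beta)$. The root of $T$ belongs to $S_0$. We show that $S_0$ meets every defect.

*Parents.* Let $u$ have level $i\ge1$. Put $t=(i-1)L$, $a(u)=\bar u[t]$ and $y=u^-$. Take a shortest path of $\mathbb X$ from $\bar u$ to $\bar y$; its length is at most $L+5$. Let $z=\bar u$ if it is a tree path. Otherwise let $z\in\Lambda$ be the start of its last tree segment.

Let $r$ be the depth of the lowest common ancestor of $z$ and $\bar y$. Then
$$h(z)+h(\bar y)-2r=d^\circ(z,\bar y)\le L+5-(h(\bar u)-h(z))\le h(z)-t+8 .$$
If $r<t$, this gives $d^\circ(\bar y,z[t])\le h(\bar y)+t-2r\le8$. If $r\ge t$, that distance is at most $3$. In both cases
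$$d^\circ(\bar y,z[t])\le8.\tag{9}$$
In particular $p(u)\in S_0$ if $z\in\Lambda$. Otherwise $z[t]=a(u)$. Consequently:

> (A) If $a(u)=z'[t]$ for some $z'\in\Lambda$ with $|h(z')-t|\le30L$, then $p(u)\in S_0$.

Call $u$ *regular* if $y$ lies in a small cluster, $d^\circ(\bar y,a(u))\le8$, and $d^\circ(\overline{p(u)},a(u))\le64$. The definition and (8) give:

> (B) Regular nodes with the same $a(u)$ have the same parent. If $u$ is regular and $i\ge2$, then $a(p(u))$ is an ancestor of $a(u)$.

We also claim:

> (C) If $u$ is not regular, then $\bar u$ is within $2L$ of $\Lambda$, and $p(u)$ or $p^2(u)$ lies in $S_0$.

Suppose first that $z\in\Lambda$ or that $y$ lies in a big cluster. Then $p(u)\in S_0$, and $\bar u$ is within $L+80$ of $\Lambda$.

Otherwise (9) gives $d_{\mathbb X}(\overline{p(u)},a(u))\le56+8=64$. As $u$ is not regular, this distance is not realized in the tree, so both points are within $64$ of $\Lambda$. Then $\bar u$ is within $L+67$ of $\Lambda$. Either $p(u)$ is the root, or (8) shows that (A) applies to $p(u)$. This proves (C).

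*Defects (D1).* Let $d(u,v)\le4L$, and suppose that $\bar u$ is more than $14L$ from $\Lambda$. Then $d^\circ(\bar u,\bar v)\le4L+1$. Passing to a parent moves a partner by at most $L+60$. So by (C), the nodes $u,v$ and their first four ancestors are all regular.

The levels of $u$ and $v$ differ by at most $4$; let $i$ be the larger. By (B) and (8), their ancestors $u',v'$ of level $i-4$ satisfy
$$a(u')=\bar u[(i-5)L]=\bar v[(i-5)L]=a(v').$$
So $u'$ and $v'$ have the same parent, and $u,v$ are at most $10$ edges apart.

Hence, if $u$ starts a defect (D1), then $d^\circ(\bar u,z')\le14L$ for some $z'\in\Lambda$. Suppose this defect misses $S_0$. Then the level $i$ of $u$ exceeds $20$, and $u,\dots,p^{18}(u)$ are regular by (C). By (B) and (8),
$$a(p^{14}(u))=\bar u[(i-15)L]=z'[(i-15)L].$$
Now (A) gives $p^{15}(u)\in S_0$, a contradiction.

*Defects (D2).* Let the vertical path $u=u_0,\dots,u_k=v$ miss $S_0$. If $k\le1$, it is not a defect. If $k\ge2$, then $u_0,\dots,u_{k-2}$ are regular by (C). By (B), the point $a(u_{k-2})$ is an ancestor of $\bar u$, at distance at most $(k-1)L+3$. Therefore
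$$d(u,v)\le\big((k-1)L+3\big)+64+1+(L+59)\le d_T(u,v)+2L,$$
so the path is not a defect. □
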